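# Gaussian Search Directions and the Complexity of Approximate Inf-Stationarity for Compositions of Max-Type Functions

Claude

*Autonomous unpublished manuscript*

## PREFACE

Randomized descent methods for smooth compositions of max-type functions choose among exponentially many convex subproblems. We bound the number of subproblems needed to get close to an $\varepsilon$-inf-stationary point, assuming that the objective is bounded below and that its piecewise linear model has a uniformly quadratic error. With a Gaussian selection rule, the exponential part of the cost depends only on the *overlap* of the convex and concave parts of the model. If these parts are uniformly transversal, the cost is polynomial, however many pieces each has.

A variant that uses only function values has a dimension-free bound for Lipschitz functions that are bounded below and whose Gaussian average exceeds them by a controlled amount. Its exponent is optimal up to a constant factor. The exponents for the first method are of optimal order in the worst case, under the randomized exponential time hypothesis.

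## 1. Introduction

We study the work needed to minimize, in a local sense, a function

$$f(x)=g\big(x,\max_{j\in J_1}h_{j1}(x),\dots,\max_{j\in J_M}h_{jM}(x)\big),\qquad x\in R^N, \tag{1.1}$$

with continuously differentiable $g$ and $h_{ji}$ and finite sets $J_i$. No monotonicity of $g$ is assumed. A point $\hat x$ is called *$\varepsilon$-inf-stationary* if

$$\liminf_{\lambda\downarrow0}\,[f(\hat x+\lambda d)-f(\hat x)]/\lambda\ \ge\ -\varepsilon|d|\quad\text{for all } d\in R^N .$$

For $\varepsilon=0$ this property is also known as directional stationarity. Our aim is to find a point within a prescribed distance $r$ of such an $\hat x$.

Near any point, $f$ is modelled by the sum of a convex and a concave piecewise linear function. Each piece of the concave part gives a convex subproblem, and the number of pieces can be exponential in $M$. Demyanov et al. (1983) compute a direction for every nearly active piece. Kiwiel (1984) showed that two directions per iteration, one drawn uniformly at random, make all accumulation points inf-stationary with probability 1. He also perturbed the iterates at random to keep them off the concave kinks. His analysis credits a useful draw only with the reciprocal of the number of pieces, so it leaves open whether randomization reduces the total work.

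Related randomized methods were developed by Pang et al. (2017), Cui et al. (2018), Le Thi et al. (2026) and Niu (2026). Feng and Yuan (2026) linearize the concave part at a randomly displaced point, and Greenstein and Hallak (2026a) add one random trial point to an arbitrary method. In these last two papers inf-stationarity is again obtained in the limit.

Finite-time guarantees are available when one of the two parts is smooth (Davis and Drusvyatskiy (2019), Beck and Hallak (2020), Greenstein and Hallak (2026b)). They are also available for the weaker stationarity of Goldstein (Zhang et al. (2020)), and for classes in which it implies nearness to an approximately Clarke stationary point (Tian et al. (2022)). On the negative side, testing inf-stationarity of a piecewise linear function is co-NP-hard (Tian and So (2025)). For general Lipschitz functions our task needs exponentially many oracle calls in $N$ (Kornowski and Shamir (2022)).

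This paper shows that the exponential cost comes only from directions in which convex and concave kinks occur *together*. Let $A$ and $B$ be the gradient polytopes of the two parts. Their overlap is the set of vectors of $B-B$ that lie within a small tolerance of $A-A$. Suppose that the model has error at most $L|d|^2/2$ at a step $d$, that $f$ can decrease by at most $\Delta$, and that $r\le\varepsilon/(4L)$. Up to constant and logarithmic factors, we obtain the following bounds with high probability.

1. If the overlap has Gaussian width at most $W$ on the initial level set, then $(\Delta/\varepsilon r)\exp(64W^2/\varepsilon^2)$ quadratic programs suffice (Corollary 3.4).
2. If on that set the spans of $A-A$ and $B-B$ make an angle with sine at least $\theta$, then $NL\Delta/(\theta\varepsilon)^2$ quadratic programs suffice, with $r=\theta^2\varepsilon/(128LN)$. Allowing $m$ exceptional dimensions costs a factor $(40G/\varepsilon)^{2m}$, where $G\ge\varepsilon$ bounds the diameter of $B$ (Corollary 3.5).
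3. If *either* part is an average of maxima of boundedly many functions with bounded gradients, then $(NL\Delta/\varepsilon^2)\exp(O(\varepsilon^{-2}))$ quadratic programs suffice, with $r=\varepsilon/(32LN)$. The other part is unrestricted (Corollary 3.6).

We also treat Lipschitz functions with no known structure. Suppose that Gaussian averaging at a suitable scale $s$ raises $f$ by at most $sW$. Then random search needs a number of function values whose exponential factor is $\exp(16W^2/\varepsilon^2)$ and which does not involve $N$ (Theorem 4.1). This exponent is optimal up to a constant, even for methods that use derivatives (Theorem 5.1). Under the randomized exponential time hypothesis, the exponents in items 1 and 2 are also of optimal order (Theorem 5.2).

The contribution lies in these bounds. The selection rule is a Gaussian form of that of Feng and Yuan (2026), and the random search is that of Matyas (1965). Transversality of the two spans was used by Tian and So (2025) to validate a subdifferential sum rule. Shifting a Gaussian vector is the device behind the dual Sudakov inequality (Ledoux and Talagrand (1991)), and Eldan (2018) used the Gaussian width of gradients as a measure of complexity in large deviation theory.

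Section 2 derives the method and Section 3 bounds its work. Section 4 gives modifications, including the one without derivatives. Lower bounds are proved in Section 5, and Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $z$ for a standard Gaussian vector in $R^N$. The *Gaussian width* of a compact set $C$ is $\operatorname{wd}(C)=E\max_{v\in C}\langle v,z\rangle$. It is additive under Minkowski sums and invariant under translation and reflection. The unit ball has width at most $\sqrt N$. The convex hull of $J$ vectors of norm at most $H$ has width at most $H\sqrt{2\ln J}$.

## 2. Derivation of the method

We use the linearizations of Kiwiel (1984). Put $h_i=\max_{j\in J_i}h_{ji}$ and $h=(h_1,\dots,h_M)$. Let $b(x)$ be the gradient of $g(x,y)$ in $x$, and $a_i(x)$ its derivative in $y_i$, both taken at $(x,h(x))$. Let $I_+(x)$ and $I_-(x)$ collect the indices with $a_i(x)>0$ and $a_i(x)<0$. Fix $\delta\in(0,\infty]$ and set

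$$J_i(x,\delta)=\{j\in J_i: h_{ji}(x)\ge h_i(x)-\delta\},$$

$$\hat h_i(d;x)=\max_{j\in J_i(x,\delta)}\big[h_{ji}(x)-h_i(x)+\langle\nabla h_{ji}(x),d\rangle\big].$$

The convex and concave parts of the model are

$$p_x(d)=\langle b(x),d\rangle+\sum_{i\in I_+(x)}a_i(x)\hat h_i(d;x),\qquad q_x(d)=\sum_{i\in I_-(x)}a_i(x)\hat h_i(d;x). \tag{2.1}$$

Let $C_i(x)=\operatorname{conv}\{\nabla h_{ji}(x):j\in J_i(x,\delta)\}$. All subgradients of $p_x$ and all supergradients of $q_x$ lie, respectively, in

$$A(x)=b(x)+\sum_{i\in I_+(x)}a_i(x)C_i(x),\qquad B(x)=\sum_{i\in I_-(x)}a_i(x)C_i(x). \tag{2.2}$$

Let $x^1$ be the starting point and $X=\{x:f(x)\le f(x^1)\}$. **In Sections 2 and 3 we assume** that $f(x^1)-\inf f\le\Delta<\infty$ and that, for some $L>0$,

$$|f(x+d)-f(x)-p_x(d)-q_x(d)|\le \tfrac L2|d|^2\quad\text{for all } x\in X,\ d\in R^N. \tag{2.3}$$

The usual smoothness bounds imply (2.3). Suppose that every $\nabla h_{ji}$ is $L_h$-Lipschitz and bounded by $H$, and that $\sum_i|a_i(x)|\le a$. Suppose also that the first-order Taylor remainder of $g$ at an increment $(d,e)$ is at most $L_g(|d|^2+\max_ie_i^2)/2$ in absolute value. Linearizing $g$ then causes an error of at most $L_g(1+H^2)|d|^2/2$. Linearizing the $h_{ji}$ changes each maximum by at most $L_h|d|^2/2$. Discarding the indices outside $J_i(x,\delta)$ changes it by at most $\max\{0,2H|d|-\delta\}\le H^2|d|^2/\delta$. Thus (2.3) holds with

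$$L=L_g(1+H^2)+a(L_h+2H^2/\delta).$$

For $w\in B(x)$, let $d(w)$ solve

$$\text{minimize}\quad p_x(d)+\langle w,d\rangle+\tfrac L2|d|^2\quad\text{over } d\in R^N. \tag{2.4}$$

With one extra variable for each $i\in I_+(x)$, this is a convex quadratic program. We choose $w$ as the gradient of $q_x$ at a Gaussian point.

**Algorithm 2.1.**

*Step 0 (Initialization).* Choose $x^1$, positive numbers $\varepsilon,r,s$ and a positive integer $T$. Set $k=1$.

*Step 1 (Random selection).* Draw a new standard Gaussian vector $z$. For each $i\in I_-(x^k)$, let $j_i$ be the first index attaining the maximum in $\hat h_i(sz;x^k)$. Put $w=\sum_{i\in I_-(x^k)}a_i(x^k)\nabla h_{j_ii}(x^k)$.

*Step 2 (Direction finding).* Solve (2.4) at $x=x^k$ and put $d=d(w)$.

*Step 3 (Descent test).* If

$$f(x^k+d)\le f(x^k)-\varepsilon r/2, \tag{2.5}$$

put $x^{k+1}=x^k+d$. Otherwise put $x^{k+1}=x^k$.

*Step 4 (Stopping criterion).* If the last $T$ descent tests have all failed, return $x^k$. Otherwise replace $k$ by $k+1$ and return to Step 1.

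The choice of distribution matters even for $N=1$. Consider

$$f(x)=\tfrac12x^2+\tfrac12|x|-\sum_{i=1}^M\lambda_i|x|$$

at $x=0$, where the weights $\lambda_i\in(0,2/M]$ sum to one and have distinct subset sums. The $2^M$ candidates are $w=\sum_i\pm\lambda_i$, and $d(w)\ne0$ only if $|w|>1/2$. By Hoeffding's inequality, a uniform draw achieves this with probability at most $2e^{-M/16}$. Step 1 gives $|w|=1$ almost surely.

In high dimensions $sz$ is usually far from every good step $u$ with $|u|\le r$. However, the laws of $sz$ and $u+sz$ are comparable, at a price that depends only on $r/s$. Linearizing $q_x$ at $u+sz$ instead of $u$ causes an error governed by $B(x)-B(x)$. We shall see that vectors of this set which are far from $A(x)-A(x)$ force an extra decrease in (2.4), and that this decrease pays for their error.

This leads us to define the *overlap*

$$D(x)=\{e\in B(x)-B(x):\ \operatorname{dist}(e,A(x)-A(x))\le t\},\qquad t=\sqrt{L\varepsilon r/2}. \tag{2.6}$$

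It is compact, convex and symmetric about the origin, and it shrinks as $r$ decreases. The algorithm never computes it. We write $\omega_x(y)=\max_{e\in D(x)}\langle e,y\rangle$ for its support function.

## 3. Complexity

Call $x$ *$(\varepsilon,r)$-minimal* if $f(x+u)>f(x)-\varepsilon r$ whenever $|u|\le r$. The algorithm will deliver such a point. By a standard variational argument, this is enough for our purpose.

**Lemma 3.1.** *If $f$ is continuous and $x$ is $(\varepsilon,r)$-minimal, then some $\varepsilon$-inf-stationary point $\hat x$ satisfies $|\hat x-x|<r$.*

*Proof.* Let $\hat x$ minimize $f(y)+\varepsilon|y-x|$ over $|y-x|\le r$. Every boundary point gives a value greater than $f(x)$, so $\hat x$ is interior. The triangle inequality gives $f(y)\ge f(\hat x)-\varepsilon|y-\hat x|$ for all $y$ near $\hat x$. ∎

We shall use the following bound, valid for every Borel set $S$ and every vector $v$:

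$$P(z-v\in S)\ \ge\ P(z\in S)^2\,e^{-|v|^2}. \tag{3.1}$$

Indeed, with $Y=\langle v,z\rangle+|v|^2/2$, the left side equals $E[1_S(z)e^{-Y}]$. The Cauchy–Schwarz inequality gives $P(z\in S)^2\le E[1_S(z)e^{-Y}]\,Ee^{Y}$, and $Ee^Y=e^{|v|^2}$.

**Lemma 3.2.** *Let $r\le\varepsilon/(4L)$ and $s>0$. If $x\in X$ is not $(\varepsilon,r)$-minimal, then an iteration at $x$ passes the test (2.5) with probability at least*

$$\tfrac14\,P\big(s\,\omega_x(z)\le\varepsilon r/4\big)^2\,e^{-r^2/s^2}. \tag{3.2}$$

*Proof.* We omit the dependence on $x$ and put $F(d)=p(d)+q(d)+\frac L2|d|^2$. By (2.3),

$$f(x+d)-f(x)\le F(d)\le f(x+d)-f(x)+L|d|^2\quad\text{for all } d. \tag{3.3}$$

Choose $u$ with $|u|\le r$ and $f(x+u)\le f(x)-\varepsilon r$. Then

$$F(u)\le-\varepsilon r+Lr^2\le-3\varepsilon r/4. \tag{3.4}$$

Fix a supergradient $w^*$ of $q$ at $u$. Define $\rho(v)=\operatorname{dist}(-v-Lu,A)$, and fix a minimizer $w^0$ of $\rho$ over $B$. The vectors $u$, $w^*$ and $w^0$ do not depend on $z$.

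Write $sz=u+s\zeta$, and let $w$ and $d=d(w)$ be produced by Steps 1 and 2. Since $w$ is a supergradient of $q$ at $sz$,

$$q(d)\le q(sz)+\langle w,d-sz\rangle\le q(u)+\langle w,d-u\rangle+s\langle w^*-w,\zeta\rangle .$$

The objective of (2.4) is $L$-strongly convex, so

$$p(d)+\langle w,d-u\rangle+\tfrac L2|d|^2\le p(u)+\tfrac L2|u|^2-\tfrac L2|d-u|^2 .$$

Adding these inequalities and putting $\tau=2L|d-u|$, we get

$$F(d)\le F(u)+s\langle w^*-w^0,\zeta\rangle+s\langle w^0-w,\zeta\rangle-\frac{\tau^2}{8L}. \tag{3.5}$$

We next relate $w^0-w$ to the overlap. Optimality in (2.4) gives $-w-Ld\in A$. Hence $\rho(w^0)\le\rho(w)\le\tau/2$. As $w^0-w=(-w-Lu)-(-w^0-Lu)$, it follows that

$$w^0-w\in B-B,\qquad \operatorname{dist}(w^0-w,A-A)\le\tau .$$

Both $A-A$ and $B-B$ are convex and contain the origin. Therefore $(w^0-w)/\max\{1,\tau/t\}$ belongs to $D$, and

$$\langle w^0-w,\zeta\rangle\le\max\{1,\tau/t\}\,\omega(\zeta). \tag{3.6}$$

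Put $\eta=\varepsilon r/4$, so that $t^2=2L\eta$. Suppose that $\zeta$ lies in the fixed set

$$S=\{y:\ s\,\omega(y)\le\eta,\ \ \langle w^*-w^0,y\rangle\le0\}.$$

For every $\tau\ge0$ we have $\eta\tau/t-\tau^2/(8L)\le2L\eta^2/t^2=\eta$. Thus (3.5) and (3.6) yield

$$F(d)\le F(u)+\eta\max\{1,\tau/t\}-\frac{\tau^2}{8L}\le F(u)+\eta .$$

By (3.3) and (3.4), the test (2.5) is passed.

Finally, $\omega$ is even, so $P(z\in S)\ge\frac12P(s\,\omega(z)\le\eta)$. Since $\zeta=z-u/s$ and $|u|\le r$, inequality (3.1) gives (3.2). ∎

The main complexity bound follows.

**Theorem 3.3.** *Assume (2.3) and $f(x^1)-\inf f\le\Delta$. Let $r\le\varepsilon/(4L)$ and $\alpha\in(0,1)$, and let $P_0>0$ be a lower bound for (3.2) over $x\in X$. Put*

$$Q=\lfloor2\Delta/(\varepsilon r)\rfloor+1,\qquad T=\lceil P_0^{-1}\ln(Q/\alpha)\rceil .$$

*Then Algorithm 2.1 stops after at most $QT$ iterations. With probability at least $1-\alpha$, its output is $(\varepsilon,r)$-minimal and hence lies within distance $r$ of an $\varepsilon$-inf-stationary point.*

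*Proof.* Each accepted step lowers $f$ by at least $\varepsilon r/2$. The algorithm therefore visits at most $Q$ points, all in $X$, and spends at most $T$ iterations at each.

Condition on the history up to the arrival at one of these points. If the point is not $(\varepsilon,r)$-minimal, Lemma 3.2 shows that the algorithm stops there with probability at most $(1-P_0)^T\le\alpha/Q$. Summing over the visits and applying Lemma 3.1 completes the proof. ∎

It remains to estimate $P_0$. The assumptions of Theorem 3.3 are retained in the three corollaries below.

**Corollary 3.4.** *Suppose that $W>0$ and $\operatorname{wd}(D(x))\le W$ for all $x\in X$. With $s=\varepsilon r/(8W)$, one may take*

$$P_0^{-1}=16\exp(64W^2/\varepsilon^2).$$

*Proof.* Since $\omega_x\ge0$, Markov's inequality gives $P(\omega_x(z)\le2W)\ge1/2$. Substitute this in (3.2). ∎

**Corollary 3.5.** *Let $\theta\in(0,1]$, $G\ge\varepsilon$ and $m\ge0$. Suppose that for each $x\in X$ the diameter of $B(x)$ is at most $G$, and that some subspace $V_x$ of dimension at most $m$ satisfies*

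$$\operatorname{dist}\big(e,\operatorname{span}(A(x)-A(x))\big)\ge\theta\operatorname{dist}(e,V_x)\quad\text{for all } e\in B(x)-B(x). \tag{3.7}$$

*If $r\le\theta^2\varepsilon/(128LN)$ and $s=r/\sqrt{m+1}$, one may take $P_0^{-1}=20\,(40G/\varepsilon)^{2m}$.*

*Proof.* Here $t\le\theta\varepsilon/(16\sqrt N)$. Every $e\in D(x)$ has $|e|\le G$ and, by (3.7), $\operatorname{dist}(e,V_x)\le t/\theta$. Let $z'$ be the projection of $z$ on $V_x$, and put $z''=z-z'$. These vectors are independent, and

$$\omega_x(z)\le G|z'|+\frac{\varepsilon}{16\sqrt N}|z''| .$$

A standard normal variable lies in $[-c,c]$ with probability at least $c/3$ when $c\le1$. Applying this to the coordinates of $z'$ shows that $|z'|\le\varepsilon\sqrt m/(8G)$ with probability at least $(\varepsilon/24G)^m$. Also $|z''|\le2\sqrt N$ with probability at least $3/4$.

When both events occur, $\omega_x(z)\le\varepsilon(\sqrt m+1)/8\le\varepsilon r/(4s)$. Hence (3.2) is at least

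$$\frac9{64}\Big(\frac{\varepsilon}{24G}\Big)^{2m}e^{-m-1}\ \ge\ \frac1{20}\Big(\frac{\varepsilon}{40G}\Big)^{2m}.\qquad∎$$

For $m=0$, each iteration at a point that is not $(\varepsilon,r)$-minimal succeeds with probability at least $1/20$. This holds although both polytopes may have dimension of order $N$ and exponentially many well separated vertices.

Condition (3.7) with $m=0$ follows from a quantitative form of the linear independence kink qualification of Griewank and Walther (2016). In each $J_i(x,\delta)$, subtract one gradient from the others, and take all these differences as the columns of a matrix. If this matrix has full column rank and condition number at most $1/\theta$, then (3.7) holds with $V_x=\{0\}$. Unlike that qualification, (3.7) permits arbitrary dependencies within each of the two parts.

When there is no transversality, it is enough to control one part. Define

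$$W_\pm=\sup_{x\in X}\sum_{i\in I_\pm(x)}|a_i(x)|\,\sqrt{2\ln|J_i(x,\delta)|}\ \max_{j\in J_i(x,\delta)}|\nabla h_{ji}(x)| .$$

**Corollary 3.6.** *Suppose that $W_*=\min\{W_+,W_-\}$ is finite and that $r\le\varepsilon/(32LN)$. Then Corollary 3.4 applies with $W=2W_*+\varepsilon/8$, and gives*

$$P_0^{-1}=16\exp\big((1+16W_*/\varepsilon)^2\big).$$

*Proof.* By (2.2), $\operatorname{wd}(A(x))\le W_+$ and $\operatorname{wd}(B(x))\le W_-$. By (2.6), the width of $D(x)$ is at most $2W_-$, and also at most $2W_++t\sqrt N\le2W_++\varepsilon/8$. ∎

For instance, suppose that the maxima with positive coefficients have total weight at most one, at most $J\ge2$ pieces each, and gradients of norm at most one. Then $P_0^{-1}=J^{O(1+\varepsilon^{-2})}$. Nothing is assumed here about the size or shape of $B(x)$, the set from which the subproblems are drawn.

## 4. Modifications

Lemma 3.2, Theorem 3.3 and Corollaries 3.4 and 3.5 do not use the particular form (2.1). They hold for any continuous $f$ satisfying (2.3) with $p_x$ convex and $q_x$ concave, provided that $A(x)$ and $B(x)$ are compact convex sets containing all their subgradients and supergradients. Step 1 then takes a supergradient of $q_x$ at $sz$. In particular, they cover differences of Lipschitz convex functions that are bounded below.

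One also recovers convergence with probability 1, as in Kiwiel (1984) and Feng and Yuan (2026). Fix any $s>0$, never stop, and accept every step that lowers $f$. Assume that the diameter of $B(x)$ is bounded on $X$. For each rational pair $(\varepsilon,r)$ with $0<r\le\varepsilon/(4L)$, the quantity (3.2) has a positive lower bound $P_0$. The expected number of iterations spent at points that are not $(\varepsilon,r)$-minimal is therefore at most $2\Delta/(\varepsilon rP_0)$. Consequently, with probability 1, every accumulation point $\bar x$ satisfies $f(\bar x+u)\ge f(\bar x)-4L|u|^2$ for all $u$, and so is inf-stationary.

We now dispense with the model altogether. Replace Steps 1 and 2 by the following.

*Step 1′ (Random displacement).* Draw a new standard Gaussian vector $z$ and put $d=sz$.

For a Lipschitz function $f:R^N\to R$, define its *upward bias* at scale $s$ by

$$\beta_s(f)=\sup_{y\in R^N}\ [Ef(y+sz)-f(y)]/s .$$

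Only increases of $f$ count, so concave functions have $\beta_s\le0$. We need two standard facts (Boucheron et al. (2013), Theorems 3.20 and 5.5). If $\varphi$ is $c$-Lipschitz, then

$$\operatorname{Var}\varphi(z)\le c^2,\qquad Ee^{\lambda(\varphi(z)-E\varphi(z))}\le e^{\lambda^2c^2/2}\quad\text{for all }\lambda\in R. \tag{4.1}$$

**Theorem 4.1.** *Let $f:R^N\to R$ be $G$-Lipschitz with $f(x^1)-\inf f\le\Delta$. Let $\varepsilon,r,W>0$, put $s=\varepsilon r/(4W)$, and suppose that $\beta_s(f)\le W$. Then the conclusions of Theorem 3.3 hold for the algorithm with Step 1′, with $Q$ and $T$ defined as there and*

$$P_0^{-1}=(1+G^2/W^2)^2\exp(16W^2/\varepsilon^2).$$

*At most $QT+1$ function values are used.*

*Proof.* Suppose that $|u|\le r$ and $f(x+u)\le f(x)-\varepsilon r$. The variable $Y=f(x+u+sz)$ has mean at most $f(x+u)+sW$ and variance at most $G^2s^2$. The one-sided Chebyshev inequality gives

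$$P(Y\le EY+sW)\ge W^2/(G^2+W^2).$$

Since $2sW=\varepsilon r/2$, the set $S=\{y:f(x+u+sy)\le f(x)-\varepsilon r/2\}$ has at least this Gaussian measure. The step $d=sz$ passes (2.5) exactly when $z-u/s\in S$. As $|u|/s\le4W/\varepsilon$, inequality (3.1) shows that this has probability at least $P_0$. The proof of Theorem 3.3 now applies unchanged. ∎

The bias can be estimated from the way in which $f$ is built, although the algorithm need not know that construction.

**Lemma 4.2.** *The following rules hold for Lipschitz functions on $R^N$.*

*(i) If $f$ is $G$-Lipschitz, then $\beta_s(f)\le G\sqrt N$. If $\nabla f$ is $L$-Lipschitz, then $\beta_s(f)\le LNs/2$.*

*(ii) If $\lambda_i\ge0$, then $\beta_s(\sum_i\lambda_if_i)\le\sum_i\lambda_i\beta_s(f_i)$.*

*(iii) For any family of $G$-Lipschitz functions with finite infimum, $\beta_s(\inf_\iota f_\iota)\le\sup_\iota\beta_s(f_\iota)$.*

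*(iv) If $f_1,\dots,f_J$ are $G$-Lipschitz, then $\beta_s(\max_jf_j)\le\max_j\beta_s(f_j)+G\sqrt{2\ln J}$.*

*(v) If (2.3) holds for all $x\in R^N$, then $\beta_s(f)\le\sup_x\operatorname{wd}(A(x))+LNs/2$.*

*Proof.* Rule (i) follows from $Ez=0$ and $E|z|^2=N$, and (ii) from linearity of expectation. For (iii), use $E\inf\le\inf E$.

For (iv), put $Y_j=f_j(y+sz)-Ef_j(y+sz)$. Jensen's inequality and (4.1) give $E\max_jY_j\le(\ln J)/\lambda+\lambda G^2s^2/2$ for all $\lambda>0$. Hence $E\max_jY_j\le Gs\sqrt{2\ln J}$. Now take expectations in $\max_jf_j(y+sz)\le\max_jEf_j(y+sz)+\max_jY_j$.

For (v), we have $p_x(sz)\le s\max_{v\in A(x)}\langle v,z\rangle$, and $Eq_x(sz)\le q_x(0)=0$ by concavity. Apply (2.3) with $d=sz$. ∎

We give two applications, in each case for $f$ bounded below.

First, let

$$f=\max_{i\le J}\ \inf_{\iota}\ \max_{j\le J}h_{i\iota j},$$

where $J\ge2$, the infima are finite, and all gradients $\nabla h_{i\iota j}$ are bounded by $G$ and $L$-Lipschitz. The middle index may range over any set. Lemma 4.2 gives $\beta_s(f)\le2G\sqrt{2\ln J}+LNs/2$. Theorem 4.1 therefore applies for $r\le8\varepsilon/(LN)$, with $W=2G\sqrt{2\ln J}+\varepsilon$ and $P_0^{-1}=J^{O(1+G^2/\varepsilon^2)}$.

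Second, start from $1$-Lipschitz affine functions and form $R$ layers of units $\max\{0,c+\sum_i\lambda_if_i\}$. Here the $f_i$ come from earlier layers and $\sum_i|\lambda_i|\le1$. Every unit is $1$-Lipschitz. Induction with rules (ii)–(iv) gives $\beta_s(\pm f)\le R\sqrt{2\ln2}$ for every unit $f$, and for every such weighted sum of units. Thus $P_0^{-1}=O(\exp(23R^2/\varepsilon^2))$, independently of the dimension and of the number of units.

## 5. Lower bounds

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Oracles returning values, subdifferentials or higher derivatives are local.

We use Theorem 1 of Kornowski and Shamir (2022), which gives absolute constants $c,C>0$ with the following property. For every randomized algorithm with a local oracle, every $N\ge2$ and every $n$, there is a $C$-Lipschitz $f$ on $R^N$ with $f(0)-\inf f\le C$ such that, with probability at least $1-Cne^{-cN}$, the first $n$ iterates are at distance at least $c$ from all points having a Clarke subgradient of norm at most $c$. Rescaling this result matches Theorem 4.1.

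**Theorem 5.1.** *There are absolute constants $c_1,C_1,r_0>0$ with the following property. Let $W\ge C_1\varepsilon$. Consider all $C_1\varepsilon$-Lipschitz functions, in all dimensions, with $f(0)-\inf f\le C_1\varepsilon$ and $\sup_s\beta_s(f)\le W$. To produce an iterate within $r_0$ of an $\varepsilon$-inf-stationary point with probability at least $2/3$, every algorithm with a local oracle needs at least $C_1^{-1}\exp(c_1W^2/\varepsilon^2)$ iterates in the worst case. On the same class, $O(\exp(16W^2/\varepsilon^2))$ function values suffice.*

*Proof.* Take $C_1=\max\{2C/c,3C\}$, $c_1=c^3/(2C^2)$, $r_0=c/2$ and $N=\lfloor(cW/C\varepsilon)^2\rfloor$. Then $N\ge2$ and $cN\ge c_1W^2/\varepsilon^2$. Multiply the functions in the quoted theorem by $\varepsilon/c$. By Lemma 4.2(i), the resulting functions belong to the class.

The Clarke directional derivative dominates the lower directional derivative. Hence an $\varepsilon$-inf-stationary point has a Clarke subgradient of norm at most $\varepsilon$. It follows that $n\le e^{cN}/(3C)$ iterates succeed with probability at most $1/3$.

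For the upper bound, apply Theorem 4.1 with $x^1=0$, $r=r_0$ and $\alpha=1/3$. Both $Q$ and $G/W$ are bounded by absolute constants. ∎

The next bound applies even when all data of (1.1) are given explicitly. We assume the randomized exponential time hypothesis: for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c_0\nu})$.

It has the following standard consequence (Impagliazzo et al. (2001), Chen et al. (2006)). There is $c_2>0$ such that, for every sufficiently large fixed $K$, no bounded-error algorithm decides in time $O(n^{c_2K})$ whether a $K$-partite graph with parts of size $n$ has a $K$-clique. This follows by dividing a 3-colouring instance into $K$ groups of vertices and listing the colourings of each group.

Consider functions with rational data of the form

$$f(x)=\tfrac12|x|^2+\sum_ia_i\max_{j\in J_i}\langle v_{ji},x\rangle. \tag{5.1}$$

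They satisfy (2.3) with $L=1$ and $\delta=\infty$. An instance consists of $f$, a number $\varepsilon\le1$, a bound $\Delta\ge\max\{1,f(0)-\inf f\}$, and a bound $W$ on $\operatorname{wd}(D(x))$ valid for all $x$ and $r$. Let $\ell$ be its length. The task is to find, with probability at least $2/3$, a point within distance $\varepsilon$ of an $\varepsilon$-inf-stationary point.

**Theorem 5.2.** *Under the randomized exponential time hypothesis, this task cannot be solved*

*(i) in time $(\ell\Delta/\varepsilon)^{O(1)}\exp(o(W^2/\varepsilon^2))$, nor*

*(ii) in time $\varphi(N)(\ell\Delta/\varepsilon)^{o(N)}$ for any function $\varphi$, even if $B(x)$ has diameter at most $\sqrt N$.*

Condition (3.7) always holds with $m=N$ and $\theta=1$. Part (ii) therefore rules out an exponent $o(m)$ in Corollary 3.5. The reduction uses homogeneity in the spirit of Ahmadi and Zhang (2022), and part (ii) encodes vertices on circles as in Knauer et al. (2015).

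*Proof.* Let the graph have parts $U_1,\dots,U_K$, with $K\ge3$. Call two nonadjacent vertices in different parts a *bad pair*. We may assume that a bad pair exists.

Split $R^N$ into $K$ blocks of dimension $N_0$, where $N_0$ is a perfect square, and write $x=(x_1,\dots,x_K)$. Assign to each $v\in U_i$ a rational unit vector $e_v$ supported in block $i$. These vectors will be chosen so that, for some $\gamma\in(0,1]$,

$$\langle e_v,e_{v'}\rangle\le1-\gamma\quad\text{for } v\ne v'. \tag{5.2}$$

Let $Z=\{y\in N_0^{-1/2}\mathbb Z^{N_0}:|y|\le2\}$. Then $|Z|\le e^{4N_0}(\sum_{j\in\mathbb Z}e^{-j^2})^{N_0}\le e^{5N_0}$, and $Z$ can be listed in time $2^{O(N_0)}$. Rounding coordinates shows that every unit vector is within $1/2$ of $Z$. Hence $\psi(x)=\sum_i\max_{y\in Z}\langle y,x_i\rangle$ satisfies

$$|x|/2\le\psi(x)\le2\sum_i|x_i| .$$

Put $\varepsilon=\gamma/(16K)$ and define

$$\chi(x)=\max_{\{v,v'\}\text{ bad}}\langle e_v+e_{v'},x\rangle+(K-2)\max_v\langle e_v,x\rangle,$$

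$$f(x)=\tfrac12|x|^2+\chi(x)+4\varepsilon\psi(x)-\sum_{i=1}^K\max_{v\in U_i}\langle e_v,x\rangle .$$

This function has the form (5.1). Since $f(x)\ge\frac12|x|^2-2K|x|$, we may take $\Delta=2K^2$. The diameter of $B(x)$ is at most $2\sqrt K$, so we may take $W=2\sqrt{KN}=2K\sqrt{N_0}$.

For a set $S$ containing one vertex from each part, put $e_S=\sum_{v\in S}e_v$ and

$$H_S(x)=\chi(x)+4\varepsilon\psi(x)-\langle e_S,x\rangle,\qquad F_S(x)=H_S(x)+\tfrac12|x|^2 .$$

Each $H_S$ is sublinear, $|e_S|=\sqrt K$, and $f=\min_SF_S$. Let $\hat x$ be $\varepsilon$-inf-stationary for $f$. It is then $\varepsilon$-inf-stationary for every $F_S$ with $F_S(\hat x)=f(\hat x)$. Fix such an $S$.

*Suppose that $S$ is not a clique.* It contains a bad pair, so $\chi\ge\langle e_S,\cdot\rangle$ and $F_S(\hat x)\ge2\varepsilon|\hat x|$. Convexity and stationarity give

$$0=F_S(0)\ge F_S(\hat x)-\varepsilon|\hat x|\ge\varepsilon|\hat x| .$$

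Thus $\hat x=0$.

*Suppose that $S$ is a clique.* Every bad pair has a vertex outside $S$, so (5.2) gives $\chi(e_S)\le K-\gamma$. Also $4\varepsilon\psi(e_S)\le\gamma/2$. Hence $H_S(e_S)\le-\gamma/2$. By sublinearity,

$$-\varepsilon\sqrt K\le F_S'(\hat x;e_S)\le H_S(e_S)+\langle\hat x,e_S\rangle\le-\gamma/2+\sqrt K|\hat x| .$$

Thus $|\hat x|\ge7\varepsilon$.

If the graph has no $K$-clique, the origin is the only $\varepsilon$-inf-stationary point. If it has one, the origin is excluded by the second case, because every $F_S$ is active there. All $\varepsilon$-inf-stationary points then have norm at least $7\varepsilon$. A solution of the task has norm at most $\varepsilon$ in the first situation and at least $6\varepsilon$ in the second, so it decides the clique problem.

It remains to choose the vectors $e_v$. We keep $K$ fixed and let $n$ grow.

For (i), let $N_0$ be the least perfect square not below $8\ln n$, so that $N_0\le9\ln n$ for large $n$. A Hamming ball of radius $N_0/4$ contains at most a fraction $e^{-N_0/8}\le1/n$ of all sign vectors. A greedy choice therefore gives $n$ sign vectors at mutual distance at least $N_0/4$. After normalization they satisfy (5.2) with $\gamma=1/2$.

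The instance is built in time $O(n^{c_3})$ for an absolute constant $c_3$. The numbers $\varepsilon$ and $\Delta$ depend only on $K$, and $W^2/\varepsilon^2=\Theta(K^4\ln n)$. An algorithm as in (i) would decide the clique problem in time $O(n^{c_4})$, with $c_4$ independent of $K$. This is impossible for large $K$.

For (ii), take $N_0=4$, number the vertices of each part by $v=1,\dots,n$, and use the vectors

$$\Big(\frac{n^2-v^2}{n^2+v^2},\ \frac{2nv}{n^2+v^2},\ 0,\ 0\Big).$$

For distinct vertices of one part,

$$1-\langle e_v,e_{v'}\rangle=\frac{2n^2(v-v')^2}{(n^2+v^2)(n^2+v'^2)}\ge\frac1{2n^2}.$$

So (5.2) holds with $\gamma=1/(2n^2)$. Now $N=4K$, the diameter of $B(x)$ is at most $\sqrt N$, and $\ell\Delta/\varepsilon=O(n^5)$. An algorithm as in (ii) would decide the clique problem with an exponent $o(K)$, which is again impossible. ∎

## 6. Conclusions

Under the model bound (2.3), the number of pieces of (1.1) need not enter the number of subproblems solved. With Gaussian selection, the exponential factor depends on the overlap of the convex and concave parts, and it disappears when these parts are uniformly transversal. For Lipschitz functions known only through their values, the upward bias plays the corresponding role and takes the place of the dimension.

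Some limitations should be kept in mind. The subproblems are assumed to be solved exactly, and the stopping rule needs a bound on the overlap or the bias. The lower bounds concern worst cases over classes; they do not say that every problem with a large overlap is hard. We have not optimized the constants or tested the methods numerically.
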